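# Decision-Focused Least Squares by Experimental Design Alone: An Edge-Comparison Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A misspecified least-squares model can lead to poor decisions in a downstream linear program. The usual remedy is to change the training loss. We ask whether it is enough to change the experiments, while the analyst still runs ordinary least squares on all collected data. ***Methodology/results:*** A finite menu of linear measurements can steer least squares to the best decisions of every linear model class if and only if it measures each edge direction of the feasible polytope separately. In that case, $p$ distinct experiments suffice for $p$ parameters. Observing the whole cost vector is insufficient on every polytope of dimension at least two. For unknown, noisy costs and a fixed problem size, we give a sequential design whose least-squares fit comes within $\epsilon$ of the best predictor with margin $\eta$ after $\tilde O(1/(\eta\epsilon^2))$ experiments. This rate is optimal up to logarithms. ***Managerial implications:*** A firm that cannot alter its regression pipeline can still obtain best-in-class decisions, provided that its experiments compare one decision with another.

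## 1. Introduction

In predict-then-optimize, a model predicts the cost vector of a linear program and is judged by the cost of the resulting decision. When the model class is misspecified, the predictor with the least squared error can make much worse decisions than other members of the class (Elmachtoub and Grigas 2022).

Wan, Liu, Grigas, and Shen (2026) address this mismatch in sequential experimental design. Their method departs from standard practice in two ways: it samples according to directional uncertainty, and it trains and eliminates models with the decision loss. Their Example 2 suggests that the first change can be enough. In that two-point instance, directional sampling ignores a design point whose errors are irrelevant to the decision, and the squared loss then selects the right model.

This possibility matters when the experimenter controls the data but not the estimator, which may be shared or fixed by protocol. It leads to the following question.

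***Can the choice of experiments alone make ordinary least squares as good as training with the decision loss?***

The answer depends on what an experiment is allowed to measure. Our contributions are as follows.

- **Edge comparisons suffice.** Suppose that we can measure the cost difference between adjacent vertices of the feasible region. For any linear predictor with $p$ parameters, at most $p$ such comparisons give a least-squares fit whose decisions are at least as good at every design point (Theorem 1).
- **They are necessary.** A finite menu that does not isolate some edge direction fails, even without noise and when the class contains a perfect decision rule (Theorem 3). Whole-vector labels fail even for standard multivariate regression (Proposition 1).
- **The design can be learned.** We give a sequential design under arbitrary misspecification. It sees only the outcomes that enter the regression, and it discards or reweights none of them (Theorem 2).
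- **Keeping least squares costs a factor of $1/\eta$.** Our stopping time has optimal dependence on the accuracy and on the margin $\eta$, up to logarithms. On the hard instances, an unrestricted estimator has no dependence on $\eta$ (Theorem 4).

Sections 1.1–1.3 give the model, an application, and related work. Section 2 presents the algorithm and its guarantees, Section 3 compares menus of experiments, and Section 4 examines the margin assumption. Section 5 concludes. Proofs are in the appendix.

### 1.1. Experimental Design for a Fixed Regression

The feasible region is a polytope $S\subset\mathbb R^d$ with at least two vertices. Let $W^*(c)=\arg\min_{w\in S}c^\top w$, and let $w^*(c)$ be one of its vertices. An *edge direction* is a difference of two adjacent vertices, taken in either order.

There are design points $x_1,\dots,x_m$ with known probabilities $\mu_i>0$ and unknown mean costs $\bar c_i=\mathbb E[c\mid x_i]$. The model class is linear:
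$$h_\theta(x_i)=\Phi_i\theta,\qquad\theta\in\mathbb R^p,$$
where the matrices $\Phi_i$ are known. This includes multivariate regression, $h(x)=Bx$. After removing redundant parameters, $\theta\mapsto(\Phi_i\theta)_i$ is injective, so $p\le md$. We assume no relation between the class and the means.

Define the regret of a decision and of a predictor by
$$r_i(w)=\bar c_i^\top w-\min_{w'\in S}\bar c_i^\top w',\qquad R(h)=\sum_{i=1}^m\mu_i\max_{w\in W^*(h(x_i))}r_i(w).$$
Ties are thus resolved against the predictor. In the absence of ties, $R$ is the Smart Predict-then-Optimize (SPO) risk minus its Bayes value. It takes finitely many values.

A *menu* $\mathcal A$ is a nonempty set of nonzero matrices with $d$ columns. Experiment $(i,A)$ returns an unbiased observation $Y$ of $A\bar c_i$. The analyst minimizes $\sum_t\|Y_t-A_t\Phi_{i_t}\theta\|^2$. For example, $\mathcal A=\{I\}$ gives the whole-vector labels used by Wan et al. (2026).

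A *design* assigns weights $n_{i,A}\ge0$ to the experiments. Its *population fits* are the minimizers of
$$\sum_i(\Phi_i\theta-\bar c_i)^\top Q_i(\Phi_i\theta-\bar c_i),\qquad Q_i=\sum_An_{i,A}A^\top A.\tag{1}$$

**Definition 1.** A menu is *sufficient* for $S$ if every instance $(\mu_i,\Phi_i,\bar c_i)_i$ has a design whose population fits all minimize $R(h_\theta)$ over $\theta\in\mathbb R^p$. The menu *isolates* a direction $e$ if one of its matrices has row space $\operatorname{span}(e)$.

### 1.2. Application Example: Contextual Job Assignment

Consider the allocation of tasks to language models studied by Wan et al. (2026). A whole-vector experiment rates every task–model pair on a document. A coordinate experiment rates one pair. A comparison records the difference in total score between two allocations.

Adjacent allocations differ by one chain or cycle of reassignments, such as an exchange of models between two tasks. Our results show that comparisons of this kind form a sufficient menu. Neither of the other two menus does, although each can identify every mean cost.

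### 1.3. Related Work

*Decision-focused learning.* Several methods adapt the squared loss to the decision problem. Lawless and Zhou (2022) and Chung et al. (2022) reweight observations. Shah et al. (2022, 2024) and Bansal et al. (2023) learn diagonal or full weight matrices, and Mandi et al. (2022) regress on cost differences between solutions. Shah et al. (2024) prove Fisher consistency of feature-dependent weights when model capacity is unlimited. To our knowledge, it was not known which of these families can attain the best regret in a misspecified class. Corollary 1 settles this for linear classes. Huang and Gupta (2024) obtain best-in-class guarantees by a different route, using nonconvex losses.

*Data collection for decisions.* Wan et al. (2026) prove a stopping time of order $\eta^{-2}\epsilon^{-2}$, in terms of their directional margin, using SPO training over an arbitrary finite class. Liu et al. (2023) select labels by distance to degeneracy, and their squared-loss guarantees concern the excess training risk. Bennouna et al. (2026) and Ye et al. (2026) use the geometry of optimality cones to determine which measurements identify an optimal decision. Their questions depend on the span of the measurements. For a fixed least-squares estimator, even a spanning menu can fail.

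*Selecting data for a fixed learner.* Hanneke et al. (2025) select subsets of a labeled data set for a given learner, and Liu and Zhu (2016) construct examples that teach a known linear model. Mussmann and Liang (2018) relate uncertainty sampling with a convex loss to local descent on the zero-one loss. We seek global optimality, and our sequential designer neither knows nor chooses the labels.

Our proofs borrow several ideas. Theorem 1 combines support-vector compression, as reviewed by Hanneke et al. (2025), with the parametric simplex path of Gass and Saaty (1955). Theorem 2 uses the potential of the second-order perceptron (Cesa-Bianchi et al. 2005), barycentric spanners (Awerbuch and Kleinberg 2008), and the confidence bounds and optimism principle of linear bandits (Abbasi-Yadkori et al. 2011).

## 2. Algorithm and Performance Guarantees

### 2.1. Algorithm Motivation

We first show how measuring less can improve a least-squares fit.

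**Example 1.** Let $S=[0,1]^2$, so that decisions depend on the signs of the two costs. Take $h(x)=Bx$ and the following instance.

| $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $x_i$ | $(1,0,0)$ | $(1,1,0)$ | $(1,0,1)$ | $(1,1,1)$ |
| $\bar c_i$ | $(1,20)$ | $(-1,10)$ | $(-20,-1)$ | $(-10,1)$ |

The only restriction on the predictions is $\sum_i\sigma_ih(x_i)=0$, where $\sigma=(1,-1,-1,1)$. Whole-vector labels with weights $\pi_i>0$ give the fit $\bar c_i-s_i\sigma_i(12,12)$, where $s_i\propto1/\pi_i$ and $\sum_is_i=1$. Some $s_i$ is at least $1/4$, and at that point the entry $\pm1$ changes sign.

Now measure the first cost only at points 1, 2, 3, and the second only at points 1, 3, 4. The fit interpolates these six values and predicts $-22$ and $22$ for the remaining two. Every decision is correct. ∎

The coordinates in this example are the edge directions of the square. In general, preserving the correctly predicted edge signs cannot make a decision worse.

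**Lemma 1 (Edge monotonicity).** *Let $c,c^*,\hat c\in\mathbb R^d$. Suppose that every edge direction $e$ with $e^\top c>0$ and $e^\top c^*>0$ also has $e^\top\hat c>0$. Then*
$$\max_{w\in W^*(\hat c)}c^\top w\le\max_{w\in W^*(c^*)}c^\top w.$$

**Theorem 1 (Edge comparisons suffice).** *Suppose that the menu isolates every edge direction. For every instance and every $\theta^*$, there is a set of at most $p$ experiments with the following property. Under any positive weights on this set, every population fit has regret at most that of $h_{\theta^*}$ at every design point.*

The experiments in Theorem 1 depend on the unknown means. A pilot study could find them, but its observations would remain in the regression and pull the fit toward the decision-blind solution. The sequential design must control this effect while it learns.

### 2.2. Anchored Sequential Experimental Design

Fix an origin-symmetric convex body $K\supseteq S-S$. Write $\|\cdot\|_K$ for its norm and $\omega(c)=\max_{a\in K}a^\top c$ for the dual norm. Experiment $(i,a)$, with $a\in K$, returns $Y\in[-1,1]$ whose mean given the past is $a^\top\bar c_i$.

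The choice $K=S-S$ consists of comparisons between two feasible, possibly fractional, decisions. For this choice, we work in the span of $S-S$ if $S$ is not full-dimensional.

We compete with a finite, nonempty set $H$ of linear predictors.

**Assumption 1 (Margin).** *There is $\eta>0$ such that, for all $h\in H$, all $i$, and all $w\in S$,*
$$\omega(h(x_i))\le1,\qquad h(x_i)^\top\big(w-w^*(h(x_i))\big)\ge\eta\,\|w-w^*(h(x_i))\|_K.$$

There are finitely many decision rules, so $H$ can represent every linear predictor with margin $\eta$. The regression itself ranges over all of $\mathbb R^p$.

Choose $d$ vectors in $K$ with the largest absolute determinant, and use them as coordinate vectors, transforming costs dually. By Cramer's rule, $K\subseteq[-1,1]^d$. Since $K$ contains the coordinate vectors, $\|\bar c_i\|_\infty\le1$. For $\epsilon,\delta\in(0,1)$, set
$$\zeta=\frac{\epsilon}{110},\qquad \zeta_i=48\zeta\Big(1+\frac1{m\mu_i}\Big),\qquad J=1+m\lceil\log_2(1/\zeta)\rceil,$$
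$$\kappa=\frac1{64J},\qquad n_i=\Big\lceil2(48/\zeta_i)^2\log\frac{8mJ}{\delta}\Big\rceil.$$
Throughout, $\hat\theta$ is the ordinary least-squares estimate from all experiments so far, and $\|z\|_V^2=z^\top Vz$ for a matrix $V$.

**Algorithm 1 (Anchored Sequential Design).**

*Stage 1: learn the directions.*

1. At each design point, measure each coordinate vector $d$ times.
2. For each $i$, maintain $G=I+\sum aa^\top$ and $\hat c_i=G^{-1}\sum Ya$, summing over this step's experiments at $i$. Put $\beta=\sqrt d+\sqrt{\log\det G+2\log(4m/\delta)}$. While some $a\in K$ satisfies $\beta\|a\|_{G^{-1}}>\zeta+|a^\top\hat c_i|/2$, run $(i,a)$.

*Stage 2: learn the relevant scales and steer the fit.* Freeze each $\hat c_i$. Put $o_i=w^*(\hat c_i)$ and $\hat r_i(w)=\hat c_i^\top(w-o_i)$. Initialize the intervals $[\lambda_i^-,\lambda_i^+]=[1/2,3/2]$ and the *anchor* $\phi=0$. Repeat the following epoch.

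3. Choose $h_\vartheta\in H$ to minimize $\sum_i\mu_i\lambda_i^-g_i$, where $v_i=w^*(h_\vartheta(x_i))$ and $g_i=\hat r_i(v_i)$. Set
$$\mathcal U=\{i:(\lambda_i^+-\lambda_i^-)g_i>\zeta_i\},\qquad\Gamma=\sum_{i\in\mathcal U}\mu_ig_i,\qquad\alpha=\frac{\kappa\zeta^2}{\zeta+\Gamma}.$$
4. If $t_0$ experiments have been run, move $\phi$ to $\alpha\vartheta$ in $k=\lceil t_0/J\rceil$ equal shifts. After each shift, find the past Stage 2 experiment $(i,a)$, if any, that minimizes $(a^\top\hat c_i)\,a^\top\Phi_i(\hat\theta-\phi)$. If this value is negative, **replay** that experiment once, obtaining a fresh outcome.
5. Until the epoch ends, let $u_i$ maximize $\hat r_i$ over $W^*(h_{\hat\theta}(x_i))$ and apply the first rule that holds.
   - **Stop** and return $\hat\theta$ if $\sum_i\mu_i\big(\lambda_i^+\hat r_i(u_i)-\lambda_i^-g_i\big)\le108\zeta$.
   - **Measure** if some $i\in\mathcal U$ has $\hat r_i(u_i)\ge g_i/6$. Run $(i,a)$ with $a=\frac{g_i}{6\hat r_i(u_i)}(u_i-o_i)$. Once this epoch has $n_i$ such outcomes at $i$, with average $\bar Y$, intersect $[\lambda_i^-,\lambda_i^+]$ with the interval $(6\bar Y\pm\zeta_i/4)/g_i$ and end the epoch. Abort if the intersection is empty.
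   - **Steer** otherwise. Choose $i$ to maximize $\hat r_i(u_i)-g_i$, and run $(i,a)$ with $a=(u_i-v_i)/\|u_i-v_i\|_K$.

The anchor is used only to select experiments. It never enters the regression.

### 2.3. Preliminaries for Theoretical Guarantees

For experiment $s$, let $z_s=\Phi_{i_s}^\top a_s$, $y_s=a_s^\top\bar c_{i_s}$, and $\xi_s=Y_s-y_s$. Let $V=\sum_sz_sz_s^\top$.

Stage 1 runs experiments whose means are close to zero. It therefore removes directional uncertainty while contributing very little signal to the regression.

**Lemma 2 (Learning directions).** *With probability at least $1-\delta/4$, Stage 1 ends with*
$$\omega(\bar c_i-\lambda_i\hat c_i)\le\zeta\quad\text{for some }\lambda_i\in[1/2,3/2],\qquad i=1,\dots,m,\tag{2}$$
*and its experiments satisfy $\sum_s(\zeta^2+y_s^2)=\tilde O(md^2)$.*

The scales $\lambda_i$ still matter, because a misspecified model must trade errors at one point against errors at another. We analyze Stage 2 through the potential $\Psi=\|\hat\theta-\phi\|_V^2$.

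**Lemma 3 (One experiment).** *Before an experiment that follows Step 1, put $\rho=z^\top\phi$, $f=z^\top(\hat\theta-\phi)$, and $\ell=z^\top V^{-1}z$. Then $\ell\le1$, and the experiment changes $\Psi$ by*
$$\underbrace{\frac{2(y-\rho)f-f^2/2}{1+\ell}}_{\text{drift}}+\underbrace{\frac{2\xi f-f^2/2+\ell(Y-\rho)^2}{1+\ell}}_{\text{remainder}}.\tag{3}$$

Steering has negative drift. The choice of $\alpha$ keeps the total drift from measuring small. Replays offset the increase in $\Psi$ caused by moving the anchor.

### 2.4. Risk Bound and Rates

**Theorem 2 (Risk bound and stopping time).** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 stops after*
$$T=\tilde O\Big(\frac{m^2d^2}{\eta\,\epsilon^2}\Big)$$
*experiments, and the ordinary least-squares fit to all $T$ outcomes satisfies*
$$R(h_{\hat\theta})\le\min_{h\in H}R(h)+\epsilon.$$
*The hidden factors are polylogarithmic in $m,d,1/\eta,1/\epsilon$, and $1/\delta$.*

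The bound does not depend on $|H|$, the number of vertices of $S$, or the extent of misspecification. It requires no gap between the best and second-best predictors.

## 3. Comparison with Other Menus of Experiments

We now show that edge comparisons cannot be replaced by other measurements. The costs in this section are deterministic. Any sequential or randomized rule therefore produces a population fit for its realized counts, and the results apply to all such rules.

**Theorem 3 (Every edge is needed).** *Suppose that a finite menu does not isolate some edge direction of $S$. There is an instance with $m=2$, $p=3$, and $\min_\theta R(h_\theta)=0$, and a constant $r_0>0$, such that every design has a population fit with regret at least $r_0$. If the design uses both points, all its fits have regret at least $r_0$.*

This construction shares parameters across cost coordinates. For whole-vector labels, the standard regression model already fails.

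**Proposition 1.** *Let $\dim S\ge2$, $\mathcal A=\{I\}$, and $h(x)=Bx$ on the four points of Example 1. There are costs for which the class contains a predictor with zero regret, but every design that identifies $B$ gives regret at least a fixed $r_0>0$.*

Thus the success of directional sampling in Example 2 of Wan et al. (2026) does not extend to linear regression in general, and no other sampling criterion repairs it. Theorems 1 and 3 also classify weighted squared losses.

**Corollary 1.** *A finite menu is sufficient for $S$ if and only if it isolates every edge direction. In particular, the weights $Q_i$ in (1) can attain the best-in-class regret on every instance:*

1. *with multiples of the identity, if and only if $d=1$;*
2. *with nonnegative diagonal matrices, if and only if every edge of $S$ is parallel to a coordinate axis;*
3. *with positive semidefinite matrices, for every $S$, and with total rank at most $p$.*

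## 4. Justification of the Margin Assumption

Let $K$ be a Euclidean ball, and let $\nu_S$ denote the distance to degeneracy. Theorem 8 of El Balghiti et al. (2022) states that $\nu_S(c)$ is the minimum of $c^\top(v-w^*(c))/\|v-w^*(c)\|$ over vertices $v\ne w^*(c)$. Up to rescaling $h$, Assumption 1 therefore reads
$$\nu_S(h(x_i))\ge\eta\max_j\|h(x_j)\|.$$
The directional margin of Wan et al. (2026) has $\|h(x_i)\|$ in place of the maximum. The next result shows that least squares must pay for our version. Its instances have $d=1$, where the directional margin equals one.

**Theorem 4 (Lower bound).** *There are absolute constants $c_0,\delta_0>0$ with the following property. For $\eta\le1/12$, $\epsilon\le1/10$, and $\delta\le\delta_0$, there are four instances with $d=1$, $m=4$, and $p=3$ that differ only in their outcome distributions. They share a set $H$ that satisfies Assumption 1 and contains a zero-regret predictor for each instance.*

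*Suppose that on each instance, with probability at least $1-\delta$, a sequential design stops within $T$ experiments and its least-squares fit has regret at most $\epsilon$. Then*
$$T\ge\frac{c_0\log(1/\delta)}{\eta\,\epsilon^2}.$$
*On the same instances, an unrestricted estimator needs only $O(\epsilon^{-2}\log(1/\delta))$ experiments.*

## 5. Conclusion

Experimental design can replace decision-focused training of a linear model. A finite menu allows this exactly when it isolates the edge directions of the feasible region. With comparisons between arbitrary feasible decisions, a sequential design achieves it at the optimal rate in the margin and the accuracy.

These guarantees concern the number of experiments. Algorithm 1 still optimizes over $H$ and searches over $K$, and we make no claim of computational efficiency. The optimal dependence on $m$ and $d$ remains open.

## Appendix. Proofs

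### A.1. Proof of Theorem 2

We first prove Lemmas 2 and 3. We then verify the stopping rule and use the potential to count experiments.

By Hoeffding's lemma, each $\xi_s$ is conditionally 1-sub-Gaussian. We use two standard consequences. First, for predictable scalars $b_s$ and $B>0$, Ville's inequality gives
$$\mathbb P\Big(\exists t:\sum_{s\le t}(b_s\xi_s-b_s^2/2)\ge B\Big)\le e^{-B}.\tag{4}$$
Second, let $V_0\succ0$ be fixed, let $z_s$ be predictable, and put $V_t=V_0+\sum_{s\le t}z_sz_s^\top$. By Theorem 1 of Abbasi-Yadkori et al. (2011), with probability at least $1-\delta'$, for all $t$,
$$\Big\|\sum_{s\le t}\xi_sz_s\Big\|_{V_t^{-1}}^2\le\log\frac{\det V_t}{\det V_0}+2\log\frac1{\delta'}.\tag{5}$$

Fix any $t\ge md^2$ such that the algorithm runs at least $t$ experiments, and consider the run up to that time. Put
$$L=\log\frac{tm}{\zeta\delta},\qquad\Lambda=md^2L^2.$$
Then $J=O(mL)$. All implied constants are absolute, and the high-probability events below do not depend on $t$.

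**Proof of Lemma 2.** In Step 2, $\hat c_i-\bar c_i=G^{-1}(\sum\xi a-\bar c_i)$ and $\|\bar c_i\|_2\le\sqrt d$. Apply (5) at each design point with $\delta'=\delta/(4m)$. With probability at least $1-\delta/4$, throughout Step 2,
$$|a^\top(\hat c_i-\bar c_i)|\le\beta\|a\|_{G^{-1}}\quad\text{for all }a.$$
A selected experiment then has $\zeta\le\beta\|a\|_{G^{-1}}$ and $|y|\le3\beta\|a\|_{G^{-1}}$. Since $\zeta,|y|\le1\le\beta$,
$$\zeta^2+y^2\le10\beta^2\min\{1,\|a\|_{G^{-1}}^2\}\le20\beta^2\log(1+\|a\|_{G^{-1}}^2).$$
At each point, the logarithms sum to $\log\det G\le d\log(1+t)$, and $\beta^2=O(dL)$. Including Step 1, we obtain
$$\sum_{\text{Stage 1}}(\zeta^2+y_s^2)=O(\Lambda).\tag{6}$$
In particular, Stage 1 ends after $\tilde O(md^2/\zeta^2)$ experiments.

At its end, homogeneity gives $a^\top(\bar c_i-\hat c_i)\le\zeta\|a\|_K+|a^\top\hat c_i|/2$ for every $a\in\mathbb R^d$. The right side is the support function of the compact convex set $\{c:\omega(c)\le\zeta\}+[-\frac12,\frac12]\hat c_i$. This set therefore contains $\bar c_i-\hat c_i$, which proves (2). ∎

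**Proof of Lemma 3.** After Step 1, $V$ equals $V_0=d\sum_i\Phi_i^\top\Phi_i\succ0$. Every $a\in K$ has $aa^\top\preceq dI$, so $zz^\top\preceq V_0\preceq V$ and $\ell\le1$.

The experiment adds $(Y-\rho)z$ to the vector $V(\hat\theta-\phi)$, and adds $zz^\top$ to $V$. By the Sherman–Morrison formula, $\Psi$ changes by
$$2(Y-\rho)f+\ell(Y-\rho)^2-\frac{(f+\ell(Y-\rho))^2}{1+\ell}=\frac{2(Y-\rho)f+\ell(Y-\rho)^2-f^2}{1+\ell}.$$
Substituting $Y=y+\xi$ gives (3). ∎

**Proof of Theorem 2.** The anchor is always a convex combination of $0$ and vectors $\alpha\vartheta$ with $\alpha\le\kappa\zeta$. By Assumption 1, every possible experiment therefore satisfies
$$|z^\top\phi|\le\kappa\zeta.\tag{7}$$

*Part 1: concentration.* We work on the event of Lemma 2 and on three further events, each of probability at least $1-\delta/4$.

(a) At all times, $\|\sum_s\xi_sz_s\|_{V^{-1}}^2=O(\Lambda)$. Step 1 contributes at most $2\sqrt{md^2}$ to this norm. For later experiments, use (5) and the bound $\log(\det V/\det V_0)\le p\log(1+t)$, which follows from $V\preceq(1+t)V_0$.

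(b) Every partial sum of the remainders in (3) is at most $O(\Lambda)$. With $b_s=f/(2+2\ell)$, the first two terms of a remainder total at most $4(b_s\xi_s-b_s^2/2)$, so (4) bounds their sum by $4\log(4/\delta)$. The last terms sum to at most $4\sum\log(1+\ell)\le4p\log(1+t)$.

(c) Whenever one of the first $J$ epochs completes $n_i$ measurements at $i$, their average noise is at most $\zeta_i/48$ in absolute value. To see this, apply (4) with $b_s=\pm\zeta_i/48$ on those measurements and $b_s=0$ elsewhere. Then take a union bound over signs, points, and epochs.

*Part 2: the intervals and the stopping rule.* By (2), $0\le\hat r_i\le\omega(\hat c_i)\le4$ on $S$, and
$$|r_i(w)-\lambda_i\hat r_i(w)|\le\zeta\qquad(w\in S).\tag{8}$$
Each measurement at $i$ has mean within $\zeta$ of $\lambda_ig_i/6$. Hence (c) gives $|6\bar Y-\lambda_ig_i|\le\zeta_i/4$. The updated interval still contains $\lambda_i$, and its width is at most $\zeta_i/(2g_i)$, which is less than half the old width. Membership in $\mathcal U$ requires width greater than $\zeta_i/4>\zeta$. There are thus at most $J$ epochs.

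When the algorithm stops, (8) and the choice of $\vartheta$ give
$$R(h_{\hat\theta})\le\sum_i\mu_i\lambda_i^+\hat r_i(u_i)+\zeta\le\sum_i\mu_i\lambda_i^-g_i+109\zeta\le\min_{h\in H}R(h)+110\zeta.$$
This is the required risk bound.

For $i\in\mathcal U$, we have $\zeta_i<g_i\le4$ and $\zeta_i^2\ge\zeta^2/(m\mu_i)$. Consequently,
$$n_i=O(m\mu_iL/\zeta^2).\tag{9}$$

*Part 3: Stage 2 experiments have positive means.* Write $q=a^\top\hat c_i$. A measurement has $q=g_i/6\ge8\zeta$.

At a steering step, let $D=\max_i(\hat r_i(u_i)-g_i)$. The quantity $\lambda_i^+\hat r_i(u_i)-\lambda_i^-g_i$ is at most $-g_i/4$ for $i\in\mathcal U$, and at most $\frac32\max\{D,0\}+\zeta_i$ otherwise. The stopping test has failed and $\sum_i\mu_i\zeta_i=96\zeta$. Since also $\|u_i-v_i\|_K\le1$, it follows that
$$q\ge D\ge8\zeta+\Gamma/6.\tag{10}$$
Replays repeat earlier experiments. Thus every Stage 2 experiment has $q\ge8\zeta$. By (2) and (7), for any value taken by the anchor,
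$$2\zeta\le q/4\le y-z^\top\phi\le2q.\tag{11}$$

*Part 4: drift with a fixed anchor.* After Step 1, $\Psi\le\sum Y_s^2\le md^2$. In Step 2, each drift is at most $2y^2$, so these drifts sum to $O(\Lambda)$ by (6).

In a measuring or steering experiment, $z^\top\hat\theta\le0$, because $u_i$ is optimal for the current fit. A measurement has $\rho\ge-\alpha$, and hence $f\le\alpha$. By (11), its drift is at most $4q\alpha\le\alpha g_i$. By (9), these drifts sum to $O(\alpha\Gamma mL/\zeta^2)=O(\kappa mL)$ in each epoch, and to $O(mL)$ overall.

A steering experiment has $\rho\ge\alpha\eta$ by Assumption 1, and hence $f\le-\alpha\eta$. By (10), (11), and $\ell\le1$, its drift is at most
$$-\frac{\alpha\eta q}{4}\le-\frac{\kappa\eta\zeta^2}{24}.\tag{12}$$

*Part 5: moving the anchor.* Call every moment after Step 1 a *checkpoint*, except the moments between a shift and its replay. Let $\Psi^*$ be the largest potential at a checkpoint up to experiment $t$.

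Consider one shift by $\Delta/k$, where $\Delta$ is the full displacement in Step 4. Let $t'$ be the current number of experiments, so that $t'\le t_0+k\le2Jk$. Evaluate $\Psi$, $f_s=z_s^\top(\hat\theta-\phi)$, and $\rho_s=z_s^\top\phi$ just after the shift. Let $M$ be the largest of $0$ and the values $-q_sf_s$ over past Stage 2 experiments.

The normal equations give
$$\Psi=\sum_sf_s^2=\sum_s(y_s-\rho_s)f_s+\sum_s\xi_sf_s.$$
By (a), (6), (7), and the Cauchy–Schwarz inequality, each of
$$\Big|\sum_s\xi_sf_s\Big|,\qquad\Big|\sum_{\text{Stage 1}}(y_s-\rho_s)f_s\Big|,\qquad\zeta\sum_{\text{Stage 1}}|f_s|$$
is $O(\sqrt{\Lambda\Psi})$. Moreover, (11) and the identity $|f|=f+2\max\{-f,0\}$ give
$$2\zeta\sum_{\text{Stage 2}}|f_s|\le\sum_{\text{Stage 2}}(y_s-\rho_s)f_s+4t'M.$$
Combining these bounds,
$$2\zeta\sum_s|f_s|\le2\Psi+O(\Lambda)+4t'M.\tag{13}$$

By (7), $|z_s^\top\Delta|\le2\kappa\zeta$. The potential before the shift was $\sum_s(f_s+z_s^\top\Delta/k)^2$. The shift therefore increased it by at most
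$$\frac{4\kappa\zeta}{k}\sum_s|f_s|\le\frac{2\kappa}{k}\big(2\Psi+O(\Lambda)\big)+\frac M4,$$
where we used (13) and $8\kappa t'/k\le1/4$. If $M>0$, the replay has drift at most $-M/4$ by (11), which cancels the last term.

The triangle inequality also gives $\Psi\le2\Psi^*+8\kappa^2\zeta^2t'/k^2\le2\Psi^*+1$. Summing over the $k$ shifts in each of at most $J$ epochs, all shifts and replay drifts together contribute at most $\Psi^*/8+O(\Lambda)$.

*Part 6: counting.* Let $N$ be the number of steering experiments so far. By (b) and Parts 4 and 5, every checkpoint satisfies
$$0\le\Psi\le O(\Lambda)+\frac{\Psi^*}{8}-\frac{\kappa\eta\zeta^2}{24}N.$$
Hence $\Psi^*=O(\Lambda)$ and $N=O(J\Lambda/(\eta\zeta^2))$.

Stage 1 has $O(\Lambda/\zeta^2)$ experiments. By (9), there are $O(JmL/\zeta^2)$ measurements. Each execution of Step 4 multiplies the experiment count by at most $1+1/J$ and adds at most one. Since $(1+1/J)^J<3$ and $\eta\le1$, we conclude that
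$$t=O\Big(\frac{m^2d^2}{\eta\zeta^2}\log^3\frac{tm}{\zeta\delta}\Big).$$
This holds for every $t$ reached by the algorithm. Every pass through Step 5 either stops or runs an experiment, so the algorithm stops within the stated bound. ∎

### A.2. Other Proofs

**Proof of Lemma 1.** Put $c_s=(1-s)\hat c+sc^*$. Let $u$ be a vertex that is optimal for some $c_s$, $s\in[0,1]$, but not for $c^*$. Take the largest such $s$, which is less than one.

For every $s'\in(s,1]$, some neighbor of $u$ is strictly better under $c_{s'}$. There are finitely many neighbors, so one neighbor $u'$ is better along a sequence $s'\downarrow s$. Let $e=u-u'$. The affine function $s'\mapsto e^\top c_{s'}$ vanishes at $s$ and is strictly increasing. Thus $e^\top c^*>0$ and $e^\top\hat c\le0$. The hypothesis forces $e^\top c\le0$, that is, $c^\top u\le c^\top u'$.

The vertex $u'$ is also optimal for $c_s$ and has strictly smaller cost under $c^*$. Starting from any vertex of $W^*(\hat c)$ and repeating this step, we reach $W^*(c^*)$ without ever decreasing the cost under $c$. ∎

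**Proof of Theorem 1.** For a pair $j=(i,e)$ with $e$ an edge direction, put $z_j=\Phi_i^\top e$ and $y_j=e^\top\bar c_i$. Define
$$\mathcal I=\{j:y_j>0,\ z_j^\top\theta^*>0\},\qquad P=\{\theta:z_j^\top\theta\ge y_j\text{ for all }j\in\mathcal I\}.$$
The polyhedron $P$ contains a large multiple of $\theta^*$. By Lemma 1, every $\theta\in P$ has regret at most that of $\theta^*$ at every design point.

A minimal face of a nonempty polyhedron is the full solution set of a subsystem of its constraints taken with equality (Schrijver 1986, Theorem 8.4). Hence there is $\mathcal I_0\subseteq\mathcal I$, with linearly independent vectors $z_j$, such that
$$\emptyset\ne F=\{\theta:z_j^\top\theta=y_j\text{ for all }j\in\mathcal I_0\}\subseteq P.$$
In particular, $|\mathcal I_0|\le p$. For each $(i,e)\in\mathcal I_0$, use at point $i$ a matrix that isolates $e$. Objective (1) is then a positive combination of the terms $(z_j^\top\theta-y_j)^2$, $j\in\mathcal I_0$. Its set of minimizers is exactly $F$. ∎

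**Proof of Theorem 3.** Let $[u,v]$ be an edge whose direction $e=u-v$ is not isolated. Then $d\ge2$. The vectors $n$ with $W^*(n)=[u,v]$ form a nonempty relatively open subset of $e^\perp$. No matrix in the menu vanishes on all of $e^\perp$. As the menu is finite, we can choose such an $n$ with $An\ne0$ for every $A\in\mathcal A$.

Put $b=\max_A\|Ae\|/\|An\|$. Every nonzero $Q_i$ in (1) satisfies $\|n\|_{Q_i}>0$ and $\|e\|_{Q_i}\le b\|n\|_{Q_i}$. Choose $\tau>0$ so that $b\tau\le1/8$ and $W^*(n+\tau'e)=\{v\}$ for all $\tau'\in(0,\tau]$. Let $\mu_1=\mu_2=1/2$, let $\bar c_1=\bar c_2=n+\tau e$, and define
$$h_\theta(x_i)=\theta_in+\chi_ie,\qquad\chi_1=\tau\theta_1+\theta_3,\qquad\chi_2=-2\tau\theta_2-\theta_3.$$
The parameter $(3,1,-5\tau/2)$ has $\chi_1=\chi_2=\tau/2$ and zero regret. Conversely, zero regret requires $\chi_1,\chi_2>0$, because $v$ must be strictly preferred to $u$.

Suppose that $Q_1,Q_2\ne0$ and that some fit has zero regret. Stationarity of (1) in $\theta_1$ and $\theta_2$ gives
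$$(n+\tau_ie)^\top Q_i\big[(\theta_i-1)n+(\chi_i-\tau)e\big]=0,\qquad\tau_1=\tau,\quad\tau_2=-2\tau.$$
Since $|\tau_i|b\le1/4$, the Cauchy–Schwarz inequality yields $|\theta_i-1|\le2b(\chi_i+\tau)$. Therefore
$$\chi_1+\chi_2=\tau(\theta_1-2\theta_2)\le-\tau+4b\tau(\chi_1+\chi_2)+6b\tau^2\le-\frac\tau4+\frac{\chi_1+\chi_2}{2}.$$
This contradicts $\chi_1,\chi_2>0$.

If $Q_i=0$, then $\theta_i$ does not appear in (1), so some fit has $\chi_i\le0$. Take $r_0$ to be the smallest positive value of $R$. ∎

**Proof of Proposition 1.** Choose two nonparallel edges with directions $e,e'$. Choose $n\perp e$ and $n'\perp e'$ whose optimal sets are these edges. After small perturbations within $e^\perp$ and $e'^\perp$, we have $e^\top n'\ne0$ and $e'^\top n\ne0$. Put $b=n-n'$, and orient the edges so that $e^\top b>0$ and $e'^\top b>0$.

With $\sigma$ as in Example 1, set
$$(n_1,n_2,n_3,n_4)=(2n,n,2n',n'),\qquad\bar c_i=n_i+\tau\sigma_ib.$$
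For small $\tau>0$, the unique optimum at point $i$ is the endpoint of $W^*(n_i)$ preferred by $\sigma_ib$.

Choose $b'$ with $e^\top b'>0>e'^\top b'$. For small $\tau$, the predictions $(n+\tau b',\,n-\tau b',\,n'+\tau b',\,n'-\tau b')$ select the same endpoints. Their $\sigma$-weighted sum is zero, so they belong to the class.

On the other hand, $\sum_i\sigma_i\bar c_i=(1+4\tau)b$. With weights $\pi_i>0$, the normal equations say that $\pi_i\sigma_i(\bar c_i-h(x_i))$ does not depend on $i$. The fit is thus
$$h(x_i)=n_i+\big(\tau-(1+4\tau)s_i\big)\sigma_ib,\qquad s_i\propto1/\pi_i,\quad\sum_is_i=1.$$
If exactly one weight $\pi_i$ is zero, the same formula holds with $s_i=1$. These cases cover all designs that identify $B$. Some $s_i$ is at least $1/4$. At that point the fit strictly prefers the wrong endpoint to the true optimum, so its regret is at least the smallest positive value of $R$. ∎

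**Proof of Corollary 1.** The equivalence combines Theorem 3 with Theorem 1, applied to a minimizer of $R$. For the three cases, use the menu $\{I\}$, the menu of coordinate rows, and the menu of edge directions, respectively. ∎

**Proof of Theorem 4.** Let $S=[0,1]$, $K=[-1,1]$, and $\mu_i=1/4$. The class is
$$h_\theta(x_j)=\theta_j\quad(j=1,2,3),\qquad h_\theta(x_4)=6\eta(\theta_1+\theta_2-4\theta_3).$$
Put $g=5\epsilon\le1/2$. In instance 0, all means equal $g$. In instance $j\in\{1,2,3\}$, the mean at point $j$ is changed to $-g$. Outcomes take values in $\{-1,1\}$. Let $H$ consist of the predictors with parameters
$$(\tfrac16,1,\tfrac16),\qquad(-\tfrac16,1,\tfrac16),\qquad(1,-\tfrac16,\tfrac16),\qquad(\tfrac16,\tfrac16,-\tfrac16).$$
Their predictions have absolute value in $[\eta,1]$, and they have zero regret in instances 0 through 3, respectively.

Regret at most $\epsilon$ requires all four signs to be strictly correct. By Hoeffding's inequality, $O(\epsilon^{-2}\log(1/\delta))$ experiments determine these signs, which proves the last assertion of the theorem.

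For the lower bound, let $I_j=\sum a_t^2$ and $U_j=\sum a_tY_t$, summing over experiments at point $j$. Put $B=\log(1/\delta)/12$, and write $\mathbb P_j$ for the law in instance $j$.

*The first three points must be sampled.* For $j\le3$, let $E_j$ be the event that the design stops within $T$ experiments with $I_j\le B/g^2$ and $\hat\theta_j>0$. By hypothesis, $\mathbb P_j(E_j)\le\delta$.

Let $Z$ be the likelihood ratio of instance 0 to instance $j$. Under $\mathbb P_j$, an experiment $(j,a)$ multiplies $Z^2$ by a factor with conditional mean
$$\frac{1+3a^2g^2}{1-a^2g^2}\le e^{6a^2g^2}.$$
Thus $Z^2e^{-6g^2I_j}$ is a supermartingale. Optional stopping and the Cauchy–Schwarz inequality give $\mathbb P_0(E_j)\le(\delta e^{6B})^{1/2}=\delta^{1/4}$.

*Their sample means are then accurate.* Apply (4) with coefficients $\pm ga_t/8$. With $\mathbb P_0$-probability at least $1-8e^{-B/128}$, at all times,
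$$|U_j-gI_j|\le\frac{gI_j}{16}+\frac{B}{16g},\qquad j=1,\dots,4.\tag{14}$$
Choose $\delta_0$ so that $\delta+3\delta^{1/4}+8e^{-B/128}<1$ for all $\delta\le\delta_0$. Then, with positive $\mathbb P_0$-probability, the design succeeds, no $E_j$ occurs, and (14) holds. On this event, $I_j>B/g^2$ and $|U_j/I_j-g|\le g/8$ for $j\le3$.

*The fourth point must outweigh them.* Put $X=U_4-I_4h_{\hat\theta}(x_4)$. Success implies $h_{\hat\theta}(x_4)>0$, so $X\le U_4$. The normal equations are $I_j\hat\theta_j=U_j+(\Phi_4)_jX$ for $j\le3$. They give
$$0<\frac{h_{\hat\theta}(x_4)}{6\eta}=\Big(\frac{U_1}{I_1}+\frac{U_2}{I_2}-\frac{4U_3}{I_3}\Big)+6\eta X\Big(\frac1{I_1}+\frac1{I_2}+\frac{16}{I_3}\Big).$$
The first bracket is at most $-5g/4$, and the second is at most $18g^2/B$. Hence $U_4\ge X\ge5B/(432\eta g)$. By (14) and $\eta\le1/12$,
$$T\ge I_4\ge\frac{16B}{17g^2}\Big(\frac5{432\eta}-\frac1{16}\Big)\ge\frac{B}{200\,\eta g^2}.$$
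Substituting $g=5\epsilon$ and $B=\log(1/\delta)/12$ completes the proof. ∎
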